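# Diagnostic checking of periodic vector autoregressions with dependent errors: the exact range of validity of the chi-squared portmanteau test

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the errors of a periodic vector autoregression are uncorrelated but dependent, the Ljung–Box–McLeod statistics with a fixed number $M$ of lags are not asymptotically chi-squared. The usual remedy estimates a large long-run covariance matrix. We determine exactly when taking more lags removes the need for a correction. Suppose that $N$ cycles are observed, with $M\to\infty$ and $M/N\to0$. Let the errors have tails $O(x^{-r})$ and $\beta$-mixing coefficients $O(k^{-b})$, with $a=b(1-4/r)>1$. The uncorrected test is asymptotically valid for all such errors if and only if

$$a>3/2\qquad\text{or}\qquad M/N^{(4-2a)/(b+1)}\to\infty .$$

The statistics of different seasons are then asymptotically independent. Otherwise a correct model can be rejected with probability arbitrarily close to one. The results allow estimated and constrained coefficients, and they appear to be new even for a univariate stationary series.

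## 1. Introduction

Periodic vector autoregressions (PVAR) describe seasonal series whose dynamics change with the season. They have many parameters, so checking a chosen order matters in practice. The usual check compares a sum of squared residual autocorrelations at lags $1,\dots,M$ with a chi-squared quantile. It goes back to Box and Pierce (1970) and Ljung and Box (1978), and was carried over to periodic models by McLeod (1994) and Ursu and Duchesne (2009). We call it the *standard test*.

Its classical justification needs independent errors. If the errors are only uncorrelated and $M$ is fixed, the limit is a weighted sum of chi-squared variables with unknown weights (Romano and Thombs, 1996; Francq, Roy and Zakoïan, 2005). Boubacar Maïnassara and Ursu (2024) obtain this limit for PVAR models and estimate the weights from a long-run covariance matrix. The matrix is large, and they advise against their test for short series.

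Their tables also show the distortion of the standard test receding as $M$ grows. In one design, with $N=5000$ and nominal level 5%, its size falls from 68.9% at $M=2$ to 34.7% at $M=10$. This raises a basic question: for which errors, and with how many lags, is a correction needed at all?

Some sufficient conditions are known for univariate stationary series of length $n$. Hong (1996) treated independent errors. Shao (2011) allowed dependence under geometric moment contraction of order eight, with $\log n\ll M\ll n^{1/2}$. Xiao and Wu (2014) assumed eight moments, physical dependence coefficients with $\sum_k k^6\delta_8(k)<\infty$, and $M=O(n^c)$ for some $c<1$. Guay, Guerre and Lazarová (2013) studied a data-driven choice of $M$. These papers need much more than the $4+2\kappa$ moments and the summable mixing rate of the fixed-$M$ theory. We know of no earlier necessary condition.

We answer the question on the moment and rate scale of the fixed-$M$ theory, with $\beta$-mixing in place of strong mixing. Let $a$ be the exponent in the abstract, so that the fixed-$M$ theory applies when $a>1$.

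* If $a>3/2$, every sequence $M\to\infty$ with $M=o(N)$ gives a valid test.
* If $1<a\le3/2$, there is a critical number of lags, $N^{(4-2a)/(b+1)}$. Validity holds above this order and can fail at or below it.

In particular, a valid choice of $M$ always exists. The main step of the proof shows that any vanishing fraction of the off-diagonal terms of the statistic can be deleted. It couples the errors separately at each dyadic time scale, which avoids eighth moments.

Section 2 gives the model and Section 3 the estimators and statistics. The main results are in Section 4. Section 5 describes the noise that makes them sharp, and Section 6 concludes. Proofs are in the appendix.

## 2. Weak PVAR models and assumptions

The period $s$ and the dimension $d$ are fixed. We write $t\equiv\nu$ when $t-\nu$ is a multiple of $s$, and extend seasonal quantities periodically. The symbol $|\cdot|$ is the Euclidean norm of a vector or matrix. The model is

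$$Y_t=\sum_{k=1}^{p(\nu)}\Phi_k(\nu)Y_{t-k}+\epsilon_t,\qquad t\equiv\nu,\quad \nu=1,\dots,s.$$

Let $\beta(k)$ be the supremum over $t$ of the total variation distance between the joint law of $(\epsilon_v)_{v\le t}$ and $(\epsilon_v)_{v\ge t+k}$ and the product of their laws. Set $\beta(0)=1$.

**(A0)** The $\epsilon_t$ are centred and uncorrelated, with nonsingular periodic covariance matrices $\Sigma(t)$.

**(A1)** The model is causal: $Y_t=\sum_{i\ge0}F_i(t)\epsilon_{t-i}$, where $F_i(\cdot)$ is periodic and $|F_i(t)|\le C\rho^i$ for some $\rho<1$.

**(A2)** The sequences $(\epsilon_{t+s})_t$ and $(\epsilon_t)_t$ have the same law.

**(A3)** For some $\kappa>0$, $\mathbb E|\epsilon_t|^{4+2\kappa}<\infty$ and $\sum_k\beta(k)^{\kappa/(2+\kappa)}<\infty$.

These are the assumptions of Boubacar Maïnassara and Ursu (2024), except that they use the smaller strong mixing coefficients in (A3). See Remark 4.3. No martingale or symmetry property is assumed.

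## 3. Estimators and portmanteau statistics

We observe $Y_1,\dots,Y_n$ with $n=Ns$. One property of the estimators is needed.

**(A4)** $\hat\Phi_k(\nu)-\Phi_k(\nu)=O_{\mathbb P}(N^{-1/2})$ for all $k$ and $\nu$.

Under (A0)–(A3), least squares estimators satisfy (A4), with or without linear constraints on the parameters of a season (Boubacar Maïnassara and Ursu, 2023).

For $t\equiv\nu$, let $\hat\epsilon_t=Y_t-\sum_k\hat\Phi_k(\nu)Y_{t-k}$ if $t>p(\nu)$, and $\hat\epsilon_t=0$ otherwise. The residual autocovariances use all available products:

$$C(h;\nu)=\frac1N\sum_{t\equiv\nu,\ h<t\le n}\hat\epsilon_t\hat\epsilon_{t-h}^\top .$$

This sum has $N_{h,\nu}=N-\lfloor(h-\nu+s)/s\rfloor$ terms. The Ljung–Box–McLeod statistic and its standardized version are

$$Q_M^*(\nu)=\sum_{h=1}^M\frac{N^2}{N_{h,\nu}}\operatorname{tr}\big\{C^\top(h;\nu)C^{-1}(0;\nu)C(h;\nu)C^{-1}(0;\nu-h)\big\},\qquad Z_N(\nu)=\frac{Q_M^*(\nu)-d^2M}{\sqrt{2d^2M}} .$$

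The standard test of season $\nu$ at level $\alpha$ compares $Q^*_M(\nu)$ with the $(1-\alpha)$-quantile of $\chi^2_{d^2M-K(\nu)}$, where $K(\nu)$ is the number of free parameters of that season. The global test adds the statistics and their degrees of freedom. Throughout, $M=M_N$ satisfies

$$M\to\infty,\qquad M/N\to0. \tag{1}$$

## 4. Diagnostic checking with many lags

### 4.1. Asymptotic distribution of the portmanteau statistics

Let $u_t=\Sigma(t)^{-1/2}\epsilon_t$ and $H_t(x)=\inf\{y\ge0:\mathbb P(|u_t|>y)\le x\}$. Following Doukhan, Massart and Rio (1994), we combine tails and mixing in one coefficient,

$$\theta(k)=\sup_t\int_0^{\beta(k)}H_t^4(x)\,dx .$$

Hölder's inequality gives $\theta(k)\le C\beta(k)^{\kappa/(2+\kappa)}$. Define

$$L_N=\min\{L\ge1:N\beta(L)\le L\},\qquad \Delta_N=1+\sum_{k=1}^{L_N}\min(k,M)\,\theta(k).$$

Informally, $L_N$ is the longest range of dependence likely to appear in the sample.

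**Theorem 4.1.** *Assume (A0)–(A4) and (1). If $\Delta_N=o(\sqrt M)$, then*

$$\big(Z_N(1),\dots,Z_N(s)\big)\xrightarrow{d}\mathcal N_s(0,I_s). \tag{2}$$

*Consequently the standard test of each season and the global standard test have asymptotic level $\alpha$.*

The proof is in Sections A.1–A.4.

**Remark 4.1.** The condition holds for every sequence (1) if $\beta(k)^{\kappa/(2+\kappa)}=o(k^{-3/2})$. For geometrically $\beta$-mixing GARCH errors, any moment of order above four suffices, whereas Shao (2011) and Xiao and Wu (2014) need eight. In general, their dependence conditions and mixing conditions are not nested.

**Remark 4.2.** For fixed $M$, the limits for different seasons are linked by the off-diagonal covariance blocks in Boubacar Maïnassara and Ursu (2024). By (2), the independence across seasons known for independent errors is recovered as $M$ grows.

### 4.2. Range of validity of the standard test

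For $b>0$ and $r>4$, let $\mathcal C(b,r)$ be the class of noises satisfying (A0), (A2),

$$\beta(k)=O(k^{-b})\qquad\text{and}\qquad \sup_t\mathbb P(|\epsilon_t|>x)=O(x^{-r}).$$

Put

$$a=b\Big(1-\frac4r\Big),\qquad \gamma=\frac{4-2a}{b+1}.$$

If $a>1$, every such noise satisfies (A3) with $4+2\kappa$ slightly below $r$, and $\gamma<1$.

**Theorem 4.2.** *Let $a>1$. Fix $s$, $d$ and coefficients satisfying (A1). Use estimators satisfying (A4) and a sequence $M$ satisfying (1).*

*(i) If $a>3/2$ or $M/N^\gamma\to\infty$, then (2) holds for every noise in $\mathcal C(b,r)$.*

*(ii) In all other cases, for every $z\in\mathbb R$ and $\delta>0$ there is a noise in $\mathcal C(b,r)$ such that*

$$\limsup_{N\to\infty}\mathbb P\Big(\min_\nu Z_N(\nu)>z\Big)\ge1-\delta .$$

*(iii) If $a<3/2$, there is a single noise in $\mathcal C(b,r)$ for which $\min_\nu Z_N(\nu)\to\infty$ in probability whenever $M\to\infty$ and $M=o(N^\gamma)$.*

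The condition in (i) is therefore necessary and sufficient for the standard tests to have asymptotic level $\alpha$ throughout $\mathcal C(b,r)$. The critical exponent is discontinuous: it equals $1/(b+1)$ at $a=3/2$, and there is no restriction beyond that point.

The result takes a simple form in terms of (A3) alone.

**Corollary 4.1.** *Under (A0)–(A4) and (1), the convergence (2) holds whenever*

$$\liminf_{N\to\infty} M/N^{\kappa/(1+\kappa)}>0 .$$

*The exponent is optimal. For each $\gamma'<\kappa/(1+\kappa)$ there is a noise satisfying (A0), (A2) and (A3), with the same $\kappa$, for which the standard tests reject with probability tending to one whenever $M\to\infty$ and $M\le N^{\gamma'}$.*

Both results are proved in Section A.6.

**Remark 4.3.** For slowly growing $M$, the threshold $3/2$ is also exact under strong mixing. Suppose that (A3) holds for the strong mixing coefficients, and that $\alpha_\epsilon(k)^{\kappa/(2+\kappa)}=o(k^{-3/2})$. By the covariance inequality of Davydov (1968), Lemmas A.1 and A.2 hold with $\theta$ replaced by $\alpha_\epsilon^{\kappa/(2+\kappa)}$.

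For fixed $M$, the standardized autocovariances of the noise are jointly asymptotically normal (Boubacar Maïnassara and Ursu, 2024, Proposition 1). By Lemma A.1 their limiting covariance is $I+E$, where $|E|+\sum_i|E_{ii}|=o(\sqrt M)$. Lindeberg's theorem for the limiting quadratic forms and a diagonal argument give (2) when $M$ grows slowly enough. The counterexamples are strongly mixing, because $\alpha_\epsilon\le\beta$. We have not proved the full range of part (i) under strong mixing alone.

## 5. An illustrative example

The following noise proves parts (ii) and (iii) of Theorem 4.2. It combines two classical devices: long excursions, as in the optimality examples of Doukhan, Massart and Rio (1994), and sinusoids of random frequency.

Fix $\lambda\ge1$. For every power of two $T\ge\lambda$ and every $\tau\in\mathbb Z$, draw independently a Poisson number of *bursts* with mean $\lambda T^{-b-1}$. Each burst is a function

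$$f(t)=T^{b/r}\cos(\vartheta t+\varphi)\,\mathbf 1\{\tau<t\le\tau+T\},$$

with its own independent $\vartheta$ and $\varphi$, uniform on $[0,2\pi)$. Take an independent iid $\mathcal N_d(0,I_d)$ sequence and add all the bursts to its first coordinate. Call the result $\epsilon^{(\lambda)}$.

**Proposition 5.1.** *If $a>1$, then $\epsilon^{(\lambda)}$ is strictly stationary and belongs to $\mathcal C(b,r)$. The tail and mixing bounds hold uniformly over the noises obtained by keeping only some of the lengths $T$. The bursts of length at least $T_0$ contribute variance at most $C\lambda T_0^{-a}$, with $C$ independent of $\lambda$.*

The proof is in Section A.5.

The example also explains the threshold heuristically. A burst of length $T\le M$ adds about $T^{3+4b/r}/N$ to the statistic, and the sample contains about $NT^{-b-1}$ such bursts. Together they add $T^{2-a}$. Bursts much longer than $N^{1/(b+1)}$ are not observed. The distortion is thus of order $\min(M,N^{1/(b+1)})^{2-a}$, and it must be compared with $\sqrt M$.

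## 6. Conclusion

Under (A0)–(A4), the standard portmanteau test needs no correction if enough lags are used, and Theorem 4.2 says exactly how many. The statement is asymptotic. The distortion can be substantial at moderate $M$, and many lags cost power against alternatives concentrated at low lags (Hong, 1996). Corrected tests with few lags therefore remain useful. The full range under strong mixing and the case $a\le1$ are not settled here.

## Appendix: Proofs of the main results

### A.1. Preliminary bounds

Write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|_{\rm op}$ for the operator norm. Put

$$q=4+2\kappa,\qquad q_1=\frac{2q}{q-2}>2,\qquad q_2=\frac q{q-3}.$$

Fix $C_0$ and a nonincreasing sequence $\bar\beta$ with $\sum_k\bar\beta(k)^{1-4/q}<\infty$. A centred family $(u_t)_{t\in\mathbb T}$, $\mathbb T\subset\mathbb Z$, is *admissible* if

$$\mathbb Eu_tu_v^\top=\mathbf 1\{t=v\}I_d,\qquad \|u_t\|_q\le C_0,\qquad \beta\le\bar\beta .$$

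It may be nonstationary and may depend on $N$. We define its $\theta$, $L_N$ and $\Delta_N$ as in Section 4, and set

$$D=1+\sum_{k\ge1}\min(k,M)\theta(k).$$

Constants $C$ do not depend on $N$ or $M$. Let $\mathcal F_t=\sigma(u_v:v\le t)$.

We use two published results. The first is the coupling lemma of Berbee (1979), in the iterated form of Doukhan, Massart and Rio (1995).

> Consider finitely many finite sets of times, each ending at least $k$ steps before the next begins. On an extended probability space, the corresponding blocks of $u$ have mutually independent copies. Each copy differs from its original with probability at most $\beta(k)$.

We call this replacement *decoupling at distance $k$*, and control its cost in the manner of Yoshihara (1976). Suppose that each of $V_1^2,\dots,V_4^2$ is at most an average of variables distributed as some $|u_t|^2$. Hölder's and Jensen's inequalities give

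$$\mathbb E\big(|V_1V_2V_3V_4|\mathbf 1_B\big)\le3\theta(k)\qquad\text{if }\mathbb P(B)\le3\beta(k). \tag{3}$$

Similarly, if $\xi$ is a centred function of $(u_v)_{v\ge t+k}$, coupling it with a copy independent of $\mathcal F_t$ gives

$$\|\mathbb E(\xi\mid\mathcal F_t)\|_{q_2}\le2\beta(k)^{1-4/q}\|\xi\|_q. \tag{4}$$

The second result is Proposition 4 of Dedecker and Doukhan (2003). Combined with Hölder's inequality, as $1/q+1/q_2=2/q_1$, it states that centred adapted real variables $V_t$ satisfy

$$\Big\|\sum_tV_t\Big\|_{q_1}^2\le2q_1\sum_t\sum_{j\ge0}\|V_t\|_q\,\|\mathbb E(V_{t+j}\mid\mathcal F_t)\|_{q_2}. \tag{5}$$

Let $\psi(m)=\sum_{j\ge0}\theta(\lfloor\max(m,j)/3\rfloor)$, and denote coordinates by superscripts.

**Lemma A.1.** *Let $u$ be admissible.*

*(a) For $m,m'\ge1$,*

$$\Big|\mathbb E\big(u_t^iu_{t-m}^ju_{t'}^{i'}u_{t'-m'}^{j'}\big)-\mathbf 1\{(t,m,i,j)=(t',m',i',j')\}\Big|\le C\theta\big(\lfloor\max(m,m',|t-t'|)/3\rfloor\big).$$

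*The sum of the right side over $t'$ is at most $C\psi(m\vee m')$.*

*(b) For all $m\ge0$ and real $g_t$, $\operatorname{Var}(\sum_tg_tu_t^iu_{t-m}^j)\le C\sum_tg_t^2$.*

*(c) $\sum_{m\le8M}\psi(m)\le CD$ and $\sum_{m,m'\le8M}\psi(m\vee m')^2\le CD^2$.*

*Proof.* Four times with diameter $l\ge1$ have a gap of length at least $l/3$. Variables on opposite sides of the gap are uncorrelated. Their fourth cumulant is therefore the covariance between the products on the two sides. By (3) it is at most $C\theta(\lfloor l/3\rfloor)$ in absolute value, and this is trivial for $l=0$.

Expanding fourth moments in cumulants gives (a) and, since $\theta$ is summable, (b). For (c), at most $2\min(l,8M)+2$ pairs $(m,j)$ with $m\le8M$ have maximum $l$. Also $\psi(m\vee m')^2\le\psi(m)\psi(m')$. ∎

### A.2. Effect of the estimation

Fix $\nu$. For two sequences $v,v'$ of vectors, define

$$c(v,v')=\Big(N_{h,\nu}^{-1/2}\sum_{t\equiv\nu,\ h<t\le n}v_tv_{t-h}'^{\top}\Big)_{1\le h\le M},\qquad c(v)=c(v,v),\qquad Q^\circ(\nu)=|c(u)|^2 .$$

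By Lemma A.1(b), each block $c_h(u)$ has bounded second moment. Hence $Q^\circ(\nu)=O_{\mathbb P}(M)$.

**Lemma A.2.** *Under (A0)–(A4) and (1), $Q^*_M(\nu)=Q^\circ(\nu)+o_{\mathbb P}(\sqrt M)$.*

*Proof.* For all $t\ge1$, let $e_t=\Sigma(t)^{-1/2}(Y_t-\sum_k\hat\Phi_k(t)Y_{t-k})$. Each entry of $c_h(e)-c_h(u)$ is a linear combination of boundedly many sums

$$\Gamma_h=\sum_{t\equiv\nu,\ h<t\le n}Y_{t-k}^iY_{t-h-k'}^j,\qquad 0\le k,k'\le\max_\nu p(\nu).$$

The coefficients are $O_{\mathbb P}(N^{-1})$, uniformly in $h$. By (A0) and (A1), $|\mathbb E\Gamma_h|\le CN\rho^h$. By (A1), Minkowski's inequality and Lemma A.1(b), $\operatorname{Var}\Gamma_h\le CN$.

Thus $c(e)=c(u)+c'+c''$, where $|c'_h|\le O_{\mathbb P}(1)\rho^h$ uniformly in $h$ and $|c''|^2=O_{\mathbb P}(M/N)$. Replacing the first few $e_t$ by zero adds another vector of squared norm $O_{\mathbb P}(M/N)$. Since $\langle c(u),c'\rangle=O_{\mathbb P}(1)$, the squared norm changes in total by $O_{\mathbb P}(1+M/\sqrt N)$.

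Finally, $C(0;\nu)-\Sigma(\nu)=O_{\mathbb P}(N^{-1/2})$ by (A4) and Lemma A.1(b). Using the estimated covariance matrices multiplies the statistic by $1+O_{\mathbb P}(N^{-1/2})$. Since $M/\sqrt N=o(\sqrt M)$, the lemma follows. ∎

### A.3. Deleting terms of the statistic

Let $\mathcal P$ be the set of triples $(t,h,k)$ with $1\le h\le M$, $k\ge1$ and $h+k<t\le n$. Put

$$X(t,h,k)=\langle u_t,u_{t-k}\rangle\langle u_{t-h},u_{t-h-k}\rangle .$$

Below, $g=g(t,h,k)$ denotes deterministic coefficients with $|g|\le1$, and $K\le n$ runs over powers of two. For $\mathcal A\subset\mathcal P$, let $\mathcal A_K$ be its part with $K\le h+k<2K$.

**Lemma A.3.** *If $u$ is admissible and all times used by $\mathcal A$ lie in $\mathbb T$, then*

$$\mathbb E\Big|\sum_{\mathcal A}gX\Big|\le C\Big(nD+\sum_K(\#\mathcal A_K)^{1/2}\Big)\le Cn(D+\sqrt M).$$

*Proof.* The second inequality follows from $\#\mathcal A_K\le nMK$.

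For the first, expand the inner products and treat $h\le k$ and $h>k$ separately. It suffices to bound a sum of terms $g\,x_{t_1}y_{t_2}z_{t_3}w_{t_4}$, where $x,y,z,w$ are fixed coordinates of $u$. The quadruples are distinct and satisfy

$$t_1<t_2\le t_3<t_4,\qquad t_2-t_1=t_4-t_3=m\le M,\qquad t_4-t_1=h+k .$$

The scales $K<64$ contribute at most $Cn$. Fix $K\ge64$ and cut time into cells of length $K/32$. A term has *type I* if $m\le K/4$, which forces $t_3-t_2\ge K/2$. Otherwise it has *type II*, which forces $K<4M$.

A *packet* consists of all terms of scale $K$ with a given type and given cells for $t_1,\dots,t_4$. There are at most $Cn/K$ packets, each with at most $CK^2\min(K,M)$ terms. The times of a type I packet form two clusters, $\{t_1,t_2\}$ and $\{t_3,t_4\}$. Those of a type II packet form three, $\{t_1\}$, $\{t_2,t_3\}$ and $\{t_4\}$. In both cases the clusters are at least $K/8$ apart.

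Each packet spans at most $3K$ times, and boundedly many packets end in a given cell. We can therefore sort the packets into boundedly many families, within each of which they are at least $K$ apart. In one family, decouple all clusters at distance $K/8$. The packet sums $U$ become independent centred variables $U^*$, and (3) gives

$$\mathbb E|U-U^*|\le CK^2\min(K,M)\,\theta(K/8).$$

Let $\#U$ be the number of terms in the packet. For type I, each expectation in the expansion of $\mathbb E(U^*)^2$ is a product of two moments from Lemma A.1(a). Multiplying out the indicators and the errors gives

$$\mathbb E(U^*)^2\le\#U+CK^2\sum_{m\le M}\psi(m)+CK^2\sum_{m,m'\le M}\psi(m\vee m')^2\le\#U+CK^2D^2 .$$

For type II, orthogonality in the two outer clusters gives

$$\mathbb E(U^*)^2=\sum_{t_1,t_4}\mathbb E\Big(\sum_mg\,y_{t_1+m}z_{t_4-m}\Big)^2 .$$

In the inner sum, the differences $t_3-t_2$ are distinct and lie in $[0,8M]$. Separate the at most one term with difference zero, and apply Lemma A.1(a),(c) to the others. This gives $\mathbb E(U^*)^2\le2\#U+CK^2D$.

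Adding over the packets and the families,

$$\mathbb E\Big|\sum_{\mathcal A_K}gX\Big|\le CnK\min(K,M)\theta(K/8)+C\big(\#\mathcal A_K+nKD^2\big)^{1/2}.$$

Since $\theta$ is nonincreasing, $\sum_{K\ge64} K\min(K,M)\theta(K/8)\le CD$. Also $\sum_K(nK)^{1/2}\le Cn$. Summing over $K$ completes the proof. ∎

Until the end of Section A.4, $(u_t)_{1\le t\le n}$ is admissible, (1) holds and $\Delta_N=o(\sqrt M)$. Write $L=L_N$. Summability and monotonicity give $k\bar\beta(k)^{1-4/q}\to0$, and hence $L=O(\sqrt N)$. We can therefore choose integers $A=A_N\to\infty$ so slowly that

$$A^3\Delta_N=o(\sqrt M),\qquad A(M+AL)=o(N),\qquad M\bar\beta(\lceil M/A\rceil)^{1-4/q}\to0. \tag{6}$$

For every integer $B\ge1$, monotonicity of $\theta$ gives

$$1+\sum_{k=1}^{BL}\min(k,M)\theta(k)\le B^2\Delta_N. \tag{7}$$

**Lemma A.4.** *For any $\mathcal A\subset\mathcal P$, $\sum_{\mathcal A}gX=O_{\mathbb P}(n\sqrt M)$. If $\#\mathcal A=o(n^2M)$, the sum is $o_{\mathbb P}(n\sqrt M)$.*

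*Proof.* Colour consecutive intervals of length $AL$ cyclically with five colours. A term involves at most four times, so it misses a colour. After splitting $\mathcal A$ into five parts, we may assume that all terms miss the same colour.

The other colours form blocks of length at most $4AL$, at distance at least $L$. Decouple them. The probability of any change is at most $Cn\beta(L)/(AL)\le C/A$.

The new family is admissible. Its mixing coefficients are at most $\beta(k)$, because at most one block meets both a given past and a given future. They vanish for $k\ge4AL$. By (6) and (7), its value of $D$ is $o(\sqrt M)$, so Lemma A.3 gives the first claim.

For the second, fix $\delta>0$. The scales $K\le\delta n$ contribute at most $C\sqrt\delta\,n\sqrt M$ to $\sum_K(\#\mathcal A_K)^{1/2}$. There are boundedly many other scales, and each contributes $o(n\sqrt M)$. Let $\delta\to0$. ∎

### A.4. Proof of Theorem 4.1

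By Lemma A.2, it suffices to prove the following statement.

**Proposition A.1.** *For admissible families with $\Delta_N=o(\sqrt M)$, and under (1), the vector with entries $(Q^\circ(\nu)-d^2M)/\sqrt{2d^2M}$ converges in distribution to $\mathcal N_s(0,I_s)$.*

Let $\omega_{h,\nu}=N/N_{h,\nu}=1+O(M/N)$. Expanding the square gives

$$Q^\circ(\nu)=\frac1N\sum_{h=1}^M\ \sum_{t\equiv\nu,\ h<t\le n}\omega_{h,\nu}|u_t|^2|u_{t-h}|^2+\frac2N\sum_{\substack{(t,h,k)\in\mathcal P\\ t\equiv\nu,\ k\equiv0}}\omega_{h,\nu}X(t,h,k). \tag{8}$$

The proof has four steps.

#### Step 1: the diagonal terms

Put $y_t=|u_t|^2-d$ for $1\le t\le n$, and $y_t=0$ otherwise. By Lemma A.1(b), $\|\sum g_ty_t\|_2^2\le C\sum g_t^2$.

The first part of (8) is the sum of three terms. The first is $d^2M$. The second is linear in $y$ with coefficients $O(M/N)$, so it is $O_{\mathbb P}(M/\sqrt N)$. The third is

$$\frac1N\sum_{t\equiv\nu}y_tG_t,\qquad G_t=\sum_{h=1}^M\omega_{h,\nu}y_{t-h}.$$

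The weights are bounded and monotone in $h$. Hence $\|G_t\|_2\le C\sqrt M$ and $\|G_t-G_{t'}\|_2\le C|t-t'|^{1/2}$. Cut time into runs of length $l=\lceil\sqrt M\rceil$ and replace $G_t$ by its first value in each run. By Cauchy–Schwarz, the third term has $L^1$ norm at most $C(\sqrt l+\sqrt{M/l})\le CM^{1/4}$.

The first part of (8) is therefore $d^2M+o_{\mathbb P}(\sqrt M)$.

#### Step 2: reduction to a martingale

By Lemma A.4, we may replace $\omega_{h,\nu}$ by $1$ in the second part of (8).

Split $\{1,\dots,n\}$ into small blocks of length $AL$ separated by gaps of length $L$. Let $\mathbb T$ be the union of the small blocks. By (6), we can cut inside the gaps to obtain consecutive intervals $I_1,\dots,I_A$, each of length $(1+o(1))n/A$.

Say that $(t,h)$ is *retained in $I_j$* if $M/A\le h\le M$ and $t,t-h\in I_j\cap\mathbb T$. Keep the triple $(t,h,k)$ if $(t,h)$ and $(t-k,h)$ are retained in two different intervals. The other triples number at most $Cn^2M/A+CAnM^2=o(n^2M)$, so Lemma A.4 deletes them.

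Now decouple the small blocks. The probability of any change is at most $C/A$. From here on, $u$, $\beta$, $\theta$ and $D$ refer to the new admissible family. By (6) and (7),

$$AD=o(\sqrt M). \tag{9}$$

Define the independent centred vectors

$$S_j=\Big(\sqrt{A/N}\sum_{t\equiv\nu,\ (t,h)\text{ retained in }I_j}u_tu_{t-h}^\top\Big)_{1\le\nu\le s,\ M/A\le h\le M}.$$

Each sum has $(1+o(1))N/A$ terms, uniformly in $j,\nu,h$. Lemma A.1 gives, uniformly in $j$,

$$\operatorname{Cov}(S_j)=I+E_j,\qquad |E_j|=o(\sqrt M),\qquad\|\operatorname{Cov}(S_j)\|_{\rm op}\le CD. \tag{10}$$

Take real $z_1,\dots,z_s$ with $\sum z_\nu^2=1$, and let $\Lambda$ multiply the coordinates of season $\nu$ by $z_\nu$. The corresponding linear combination of the standardized statistics is

$$\sqrt{2/A}\,\sum_{j=1}^A\chi_j+o_{\mathbb P}(1),\qquad \chi_j=\langle S_j,x_j\rangle,\qquad x_j=\frac{\Lambda(S_1+\dots+S_{j-1})}{\sqrt{Ad^2M}}. \tag{11}$$

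The $\chi_j$ are martingale differences. By (10),

$$|\mathbb Ex_jx_j^\top|\le C/\sqrt M,\qquad\|\mathbb Ex_jx_j^\top\|_{\rm op}\le CD/M. \tag{12}$$

#### Step 3: the conditional variance

Expand $Nd^2M|x_j|^2$ as in (8). Its off-diagonal part has $L^1$ norm $O(n\sqrt M)$ by Lemma A.3.

In its diagonal part, replace first $|u_{t-h}|^2$ and then $|u_t|^2$ by $d$. By Lemma A.1(b), the $L^1$ errors are $O(n\sqrt M)$ and $O(M\sqrt n)$. Counting the retained pairs gives

$$\max_j\mathbb E\big|\,|x_j|^2-(j-1)/A\,\big|\to0. \tag{13}$$

Diagonalizing $E_j$ shows that $\mathbb E|x_j^\top E_jx_j|\le|E_j|\,|\mathbb Ex_jx_j^\top|$. This tends to zero uniformly in $j$, by (10) and (12). Therefore

$$\frac2A\sum_{j=1}^Ax_j^\top\operatorname{Cov}(S_j)x_j\to1\quad\text{in }L^1. \tag{14}$$

#### Step 4: the Lindeberg condition

Fix $j$ and drop this index. All bounds below are uniform in $j$. We have

$$\chi=\sqrt{A/N}\sum_{t\in I\cap\mathbb T}\langle u_t,w_t\rangle,\qquad w_t=\sum_{h:\ (t,h)\text{ retained}}x(t,h)\,u_{t-h},$$

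where $x(t,h)$ is the $d\times d$ block of $x$ for the season of $t$ and the lag $h$. The vector $x$ is independent of the variables in $I$.

Fix $R>1$. Put $w_t'=w_t\mathbf 1\{|w_t|\le R\}$ and $w_t''=w_t-w_t'$. Let $\chi'$ and $\chi''$ be the corresponding sums, centred conditionally on $x$. Then $\chi=\chi'+\chi''$.

*The truncated part.* Condition on $x$, and let $V_t$ be $\langle u_t,w'_t\rangle$ minus its mean. Then $\|V_t\|_q\le CR$.

For $1\le l\le2M$, put $l'=\min(l,\lceil M/A\rceil)$. The vector $w'_{t+l}$ is $\mathcal F_{t+l-l'}$-measurable. Applying (4) to $u_{t+l}$ gives

$$\|\mathbb E(V_{t+l}\mid\mathcal F_t)\|_{q_2}\le CR\,\beta(l')^{1-4/q}.$$

For $l>2M$, applying (4) to $V_{t+l}$ gives the same bound with $l'=l-M$. By (6), these bounds have sum at most $CR$. Thus (5) yields

$$\|\chi'\|_{q_1}\le CR. \tag{15}$$

*The remainder.* Conditionally on $x$, we have $\mathbb E|w_t|^2\le|x|^2$, while (4) and (5) give $\|w_t\|_{q_1}\le C|x|$. Hence, by (13),

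$$\mathbb E|w_t''|^2\le CR^{2-q_1}+\mathbb E\big(|x|^2\mathbf 1\{|x|^2>2\}\big)\le CR^{2-q_1}+o(1).$$

Let $\xi_t=\langle u_t,w''_t\rangle$. Let $\tilde\xi_t$ be computed from the same $x$ and an independent copy of $u$. Then

$$\mathbb E(\chi'')^2=\frac AN\sum_{t,t'}\mathbb E\big[\xi_t(\xi_{t'}-\tilde\xi_{t'})\big],$$

and the summand is symmetric in $t$ and $t'$.

For fixed values of $u$, (12) gives $\mathbb E_x|w_t|^2\le CD\,M^{-1}\sum_h|u_{t-h}|^2$. Integrate over $x$ first, using Cauchy–Schwarz, and then apply (3). This shows that decoupling $u$ at distance $k$, independently of $x$, changes a summand by at most $CD\theta(k)$. For $t\ge t'$ there are three cases.

* If $t-t'\le M/(2A)$, decouple $(u_{t'},u_t)$ from the variables in $w_t$ and $w_{t'}$. The distance is at least $M/(2A)$, and the summand becomes $\mathbf 1\{t=t'\}\mathbb E|w''_t|^2$.
* If $M/(2A)<t-t'\le2M$, decouple $u_t$ from all the other variables involved. The distance is again at least $M/(2A)$, and the summand becomes zero.
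* If $t-t'>2M$, decouple the windows $[t'-M,t']$ and $[t-M,t]$. The distance is $t-t'-M$, and the summand becomes zero.

By (9), the total error is at most

$$CD\Big(M\theta(\lceil M/(2A)\rceil)+\sum_{k>M}\theta(k)\Big)\le\frac{CA^2D^2}M=o(1).$$

Thus $\mathbb E(\chi'')^2\le CR^{2-q_1}+o(1)$.

For every $y>0$ we have $\chi^2\mathbf 1\{|\chi|>y\}\le4(\chi'')^2+4(\chi')^2\mathbf 1\{|\chi'|>y/2\}$. Use (15), let $N\to\infty$, and then let $R\to\infty$. For every $\delta>0$ this gives

$$\max_j\mathbb E\big(\chi_j^2\mathbf 1\{|\chi_j|>\delta\sqrt A\}\big)\to0 .$$

This is the Lindeberg condition for (11). A martingale array satisfying it, with conditional variance tending to one as in (14), is asymptotically standard normal (Hall and Heyde, 1980, Corollary 3.1). The Cramér–Wold device proves Proposition A.1, and hence Theorem 4.1. ∎

### A.5. Proof of Proposition 5.1

The expected number of bursts covering a given time is $\lambda\sum_TT^{-b}<\infty$. Stationarity holds because $(\vartheta,\varphi+\vartheta)$ has the law of $(\vartheta,\varphi)$. The bursts are centred, and

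$$\mathbb E\cos(\vartheta t+\varphi)\cos(\vartheta t'+\varphi)=\tfrac12\mathbf 1\{t=t'\}.$$

So (A0) holds. The lengths $T\ge T_0$ contribute variance at most $\lambda\sum_{T\ge T_0}T^{-b+2b/r}\le C\lambda T_0^{-a}$.

Remove from the times $v\ge t+k$ all bursts that meet the times $v\le t$. The resulting future is independent of the past. It differs from the true future with probability at most $\lambda\sum_{T>k}T^{-b}$. Hence $\beta(k)=O(k^{-b})$.

For $x\ge1$, a burst of amplitude $T^{b/r}>x$ covers $t$ with probability $O(x^{-r})$. The other bursts add up to a centred compound Poisson variable. By Rosenthal's inequality, its moment of order $2r$ is $O(1+\sum_{T^{b/r}\le x}T^b)=O(x^r)$. Markov's inequality gives the tail bound $O(x^{-r})$.

All these bounds remain valid when some lengths are omitted. ∎

### A.6. Proofs of Theorem 4.2 and Corollary 4.1

#### Step 1: part (i)

In $\mathcal C(b,r)$ we have $\theta(k)=O(k^{-a})$ and $L_N=O(N^{1/(b+1)})$. If $a>3/2$, then $\sum_k\min(k,M)k^{-a}=o(\sqrt M)$. If $1<a\le3/2$, then $\Delta_N=O(L_N^{2-a})=O(N^{\gamma/2})$. Theorem 4.1 gives (i).

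#### Step 2: isolating the long bursts

Now let $1<a\le3/2$ and $M=O(N^\gamma)$. For (ii), this holds along a subsequence, to which we restrict. With $\ell_N=\min(M,N^{1/(b+1)})$, we have

$$\liminf_N\ \ell_N^{2-a}/\sqrt M>0. \tag{16}$$

Under the conditions of (iii), this ratio tends to infinity. In both cases $\ell_N/\sqrt M\to\infty$, since $a>1$.

Write $\epsilon^{(\lambda)}=\eta+\zeta$, where $\zeta$ collects the bursts longer than $\sqrt M$. The two parts are independent. Multiply both by $\operatorname{Var}(\eta_t)^{-1/2}$ and keep the notation. By Proposition 5.1, this rescales the first coordinate by a factor in $[1/C,1]$, with $C$ independent of $\lambda$.

The family $\eta$ is admissible, and its mixing coefficients vanish beyond $\sqrt M$. Its value of $D$ is thus $O(M^{1-a/2})=o(\sqrt M)$. Fix $\nu$. Proposition A.1 and Lemma A.1 give

$$Z^\circ_N:=\frac{|c(\eta)|^2-d^2M}{\sqrt{2d^2M}}\xrightarrow{d}\mathcal N(0,1),\qquad\|\operatorname{Cov}c(\eta)\|_{\rm op}=o(\sqrt M). \tag{17}$$

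Also $v:=\mathbb E|\zeta_t|^2=O(M^{-a/2})=o(M^{-1/2})$. The statistic $Q^\circ(\nu)$ of $\epsilon^{(\lambda)}$ equals $(1+O(v))|c(\eta+\zeta)|^2$ and is $O_{\mathbb P}(M)$. By Lemma A.2,

$$Q_M^*(\nu)=|c(\eta+\zeta)|^2+o_{\mathbb P}(\sqrt M).$$

Let $f_i$ be the bursts in $\zeta$, viewed as vector sequences. Then $c(\eta+\zeta)=c(\eta)+P+R_1+R_2$, where

$$P=\sum_ic(f_i),\qquad R_1=\sum_{i\ne j}c(f_i,f_j),\qquad R_2=c(\eta,\zeta)+c(\zeta,\eta).$$

Orthogonality and the formula for second factorial moments of a Poisson process give $\mathbb E|R_1|^2=Mv^2$ and $\mathbb E|R_2|^2\le CMv$. Hence

$$|R_1+R_2|=o_{\mathbb P}(M^{1/4}),\qquad\langle c(\eta),R_1\rangle=o_{\mathbb P}(\sqrt M).$$

Conditioning on $P$ and using (17) gives $|\langle c(\eta),P\rangle|\le o_{\mathbb P}(M^{1/4})|P|$.

It remains to bound $\langle c(\eta),R_2\rangle$. We have

$$\langle c(\eta),c(\zeta,\eta)\rangle=\sum_{t\equiv\nu}\langle\zeta_t,w_t\rangle,\qquad w_t=\sum_{h\le M,\ h<t}N_{h,\nu}^{-1/2}c_h(\eta)\,\eta_{t-h}.$$

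Consider the Gram matrix of the $M$ shifted copies of $\eta$ appearing here. Its diagonal blocks are bounded by $\sum_t|\eta_t|^2=O_{\mathbb P}(N)$. By Lemma A.1(b), its off-diagonal part has Euclidean norm $O_{\mathbb P}(M\sqrt N)$. Since $|c(\eta)|^2=O_{\mathbb P}(M)$, the variance conditional on $\eta$ is at most

$$v\sum_t|w_t|^2=O_{\mathbb P}\big(vM(1+M/\sqrt N)\big)=o_{\mathbb P}(M).$$

The same argument with forward shifts applies to $c(\eta,\zeta)$. So $\langle c(\eta),R_2\rangle=o_{\mathbb P}(\sqrt M)$. Expanding the square, we obtain

$$Q^*_M(\nu)\ge|c(\eta)|^2+\tfrac12|P|^2-o_{\mathbb P}(\sqrt M). \tag{18}$$

#### Step 3: parts (ii) and (iii)

Fix $\delta_0\in(0,1]$. Constants in this step depend on neither $\lambda$ nor $\delta_0$. Choose a power of two $T\in(\delta_0\ell_N/2,\delta_0\ell_N]$. For large $N$ we have $\max(\lambda,\sqrt M)<T\le M$. The number $J$ of bursts of length $T$ contained in $\{1,\dots,n\}$ is Poisson with mean

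$$\mu\ge\tfrac12N\lambda T^{-b-1}\ge\tfrac12\lambda\delta_0^{-b-1}.$$

Condition on everything except the frequencies and phases of these $J$ bursts. Let $P'$ be the restriction of $P$ to the first coordinate and the lags $h\le T/2$. Then $P'=v_0+v_1+\dots+v_J$, where $v_0$ is fixed and the other vectors are independent and centred. Explicitly,

$$v_i(h)=\sigma_h\Big(n_{i,h}\cos(\vartheta_ih)+\sum_t\cos\big(\vartheta_i(2t-h)+2\varphi_i\big)\Big).$$

Here $\sigma_h\asymp T^{2b/r}/\sqrt N$. The sum is over the $n_{i,h}\asymp T$ times $t\equiv\nu$ for which both $t$ and $t-h$ lie in the burst.

The two parts of $v_i$ are uncorrelated. The first has a diagonal covariance matrix with entries of order $T^{2+4b/r}/N$. All covariances of the second are $O(T^{1+4b/r}/N)$. With $\sigma^2=T^{3+4b/r}/N$, it follows that

$$|v_i|^2\le C\sigma^2,\qquad\mathbb E|v_i|^2\ge\sigma^2/C,\qquad\|\operatorname{Cov}v_i\|_{\rm op}\le C\sigma^2/T .$$

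Hence $\mathbb E|P'|^2\ge|v_0|^2+J\sigma^2/C$. For $J\ge1$,

$$\operatorname{Var}|P'|^2\le C\Big(J\sigma^4+\frac{J^2\sigma^4}T+\frac{J\sigma^2|v_0|^2}T\Big)\le C\Big(\frac1J+\frac1T\Big)\big(\mathbb E|P'|^2\big)^2 .$$

Apply Chebyshev's inequality to $|P'|^2$ and to $J$. With probability at least $1-C\delta_0^{b+1}/\lambda-o(1)$,

$$|P|^2\ge\mu\sigma^2/C\ge\lambda T^{2-a}/C .$$

On this event, (17) and (18) give

$$Z_N(\nu)\ge Z_N^\circ+\frac{\lambda\,\delta_0^{2-a}}C\cdot\frac{\ell_N^{2-a}}{\sqrt M}-o_{\mathbb P}(1).$$

For (ii), take $\delta_0=1$ and $\lambda$ large, and use (16) with a union bound over the seasons. For (iii), take $\lambda=1$, let $N\to\infty$, and then let $\delta_0\to0$. This proves Theorem 4.2.

#### Step 4: the corollary

Under (A3), $\beta(k)=o(k^{-1-2/\kappa})$. Hence $L_N=o(N^{\kappa/(2+2\kappa)})$, and

$$\Delta_N\le1+L_N\sum_k\theta(k)=o\big(N^{\kappa/(2+2\kappa)}\big).$$

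Theorem 4.1 gives the first claim.

For the second, take $b>1+2/\kappa$ and $r>4+2\kappa$. Every noise in $\mathcal C(b,r)$ then satisfies (A3) with this $\kappa$. As $b$ and $r$ decrease to these limits, $a\downarrow1$ and $\gamma\to\kappa/(1+\kappa)$. Choose them so that $a<3/2$ and $\gamma>\gamma'$, and apply Theorem 4.2(iii). ∎
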